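# On the Facets and Short-Horizon Convex Hulls of Two-Level Lot-Sizing with Supplier Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the uncapacitated two-level lot-sizing problem with supplier selection (LSS) with $P$ plants, $T$ periods and positive demands. Arslan, Richard and Guan characterized the facets among their $(l,S,V)$ inequalities and described the convex hull in the natural variables for $P=T=2$. We extend both results. For $P\ge2$, we give a necessary and sufficient facet condition for *anchored price inequalities*, a class that contains their $(l,S,V)$ facets. For $P\ge 2$ and $T\ge6$ this class has at least $\lfloor (T-2)/4\rfloor!$ facets, and for long enough horizons their coefficient differences can include any prescribed positive integers. We then give a complete linear description of the convex hull for three periods and any number of plants, which can be separated with $O(P)$ arithmetic operations. Finally, we prove that the inequalities of Arslan, Richard and Guan describe the convex hull if and only if $T\le2$, or $P=1$ and $T\le4$.

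## 1 Introduction and literature review

A customer has a known positive demand in each of $T$ periods, which must be met on time from $P$ uncapacitated plants. A plant pays a setup cost whenever it produces. Goods can be stored before or after shipment, and all other costs are linear. This is the problem of *lot-sizing with supplier selection* (LSS) of Arslan et al. [2015]. It appears in requirements planning with substitutions [Balakrishnan and Geunes, 2000] and in multi-facility supply chain planning [Wu and Golbasi, 2004]. We study its convex hull in the production, shipment and setup variables.

For one level and one plant, the $(l,S)$ inequalities give the convex hull [Barany et al., 1984]. Zhao and Klabjan [2012] describe the uncapacitated hull for one level and several suppliers. For serial systems, Melo and Wolsey [2010] give an extended formulation, while Zhang et al. [2012] and Zhao and Zhang [2020] derive strong inequalities. Related multi-plant and multi-item models are studied by Cunha et al. [2020] and Cárdenas-Barrón et al. [2020].

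The closest work is Arslan et al. [2015]. Their Theorem 4.5 determines which $(l,S,V)$ inequalities define facets. Their Theorems 7.1 and 7.2 give the convex hull for $T=1$ and for $P=T=2$. We know of no later extension of these results for LSS.

We build on two further lines of work. First, Van Roy and Wolsey [1985] give cut-based inequalities for fixed charge networks, and Rardin and Wolsey [1993] project the multi-commodity relaxation of such networks. Our price inequalities are these projection inequalities for LSS, written in the condensed dual form of Erlenkotter [1978]. Their validity is therefore not new, and our contribution is the facet analysis. Second, Cho et al. [1983] find all facets of the plant location polytope with three customers. Our three-period inequalities reflect the same odd-cycle structure. Their description uses assignment variables, which the natural formulation of LSS lacks. We show that a single additional price pattern suffices once those variables are eliminated.

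Section 2 states the model. Section 3 gives the facet criterion and its consequences, and Section 4 gives the convex hull descriptions. Section 5 lists what remains open. Three proofs are deferred to the appendix.

## 2 Mathematical formulation

Let $d_t>0$ be the demand of period $t$, and let $d_{a,b}=\sum_{t=a}^b d_t$. The variables $x_{p,t}$, $v_{p,t}$ and $y_{p,t}$ are the production, shipment and setup of plant $p$ in period $t$. Let $R$ be the polytope defined, for all $p$ and $t$, by

$$\sum_{i\le t}x_{p,i}\ge\sum_{i\le t}v_{p,i},\quad\text{with equality for }t=T,\tag{1a}$$

$$\sum_p\sum_{i\le t}v_{p,i}\ge d_{1,t},\quad\text{with equality for }t=T,\tag{1b}$$

$$x_{p,t}\le d_{t,T}\,y_{p,t},\qquad x_{p,t}\ge0,\quad v_{p,t}\ge0,\quad y_{p,t}\le1,\tag{1c}$$

$$\sum_p y_{p,1}\ge1.\tag{1d}$$

Let $Q^I$ be the convex hull of the points of $R$ with integer $y$. By Theorem 4.1 of Arslan et al. [2015], its dimension is $3PT-P-1$ if $P\ge2$, and $3T-3$ if $P=1$. Its equalities are thus spanned by those in (1a) and (1b), together with $y_{1,1}=1$ when $P=1$.

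The *production upper bound* inequalities of that paper are

$$\sum_{i=a}^b x_{p,i}\le\sum_{i=a}^j v_{p,i}+d_{j+1,T}\sum_{i=a}^b y_{p,i},\qquad 1\le a\le b\le j<T.\tag{2}$$

Next, let $L=\{1,\dots,l\}$ and choose $S_p,V_p\subseteq L$ for each plant. Let $\sigma_p(i)+1$ be the smallest integer $j\ge i$ outside $V_p$. Consider

$$\sum_p\Big[\sum_{i\in S_p}x_{p,i}+\sum_{j\in V_p}v_{p,j}+\sum_{i\in L\setminus S_p}d_{\sigma_p(i)+1,l}\,y_{p,i}\Big]\ge d_{1,l}.\tag{3}$$

We call (3) an $(l,S,V)$ *inequality* if $S_p\cap V_p=\emptyset$ for all $p$. This is the family of Arslan et al. [2015], apart from members of theirs that are not facet-defining or are equivalent to (1d). Their $V^p\cup\bar V^p$ is our $V_p$. We write $R^{LSV}$ for the set of points of $R$ that satisfy (2) and all $(l,S,V)$ inequalities.

A *setup* is a pair $k=(p,i)$, and it can serve the demands $t\ge i$. A *route* $(p,i,j,t)$, with $i\le j\le t$, produces at $(p,i)$, ships in period $j$ and serves demand $t$. A *plan* sends each demand entirely along one route and opens a set of setups containing those it uses. For fixed binary $y$, any feasible flow decomposes into routes. Hence $Q^I$ is the convex hull of the plans.

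Given coefficients $\gamma$ of $x$ and $\delta$ of $v$, define

$$c_{k,t}=\gamma_{p,i}+\min_{i\le j\le t}\delta_{p,j}\qquad\text{for }k=(p,i),\ t\ge i .$$

This quantity is nonincreasing in $t$.

An *allocation* for $(x,v,y)\in R$ is a vector $(\alpha_{k,t})$ such that

$$0\le\alpha_{k,t}\le d_ty_k,\qquad\sum_t\alpha_{k,t}=x_k,\qquad\sum_{a\le i\le t\le b}\alpha_{(p,i),t}\le\sum_{j=a}^b v_{p,j}\quad(a\le b<T).\tag{4}$$

It is *exact* if $\sum_k\alpha_{k,t}=d_t$ for every $t$. Each plan has an obvious exact allocation.

**Lemma 2.1.** *Every allocation satisfies $\gamma x+\delta v\ge\sum_{k,t}c_{k,t}\alpha_{k,t}$.*

*Proof.* By (1a), the last condition of (4) also holds for $b=T$, with equality when $a=1$. Fix a plant $p$. We distribute each amount $\alpha_{(p,i),t}$ over the shipment periods in $[i,t]$ so that period $j$ receives exactly $v_{p,j}$. This transportation problem is feasible, because a union of intervals splits into disjoint intervals and Hall's condition reduces to (4). Each unit of $\alpha_{k,t}$ then costs at least $c_{k,t}$. ∎

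Let $R^{MC}$ be the set of points of $R$ that have an exact allocation. By the construction above, it is the projection of the linear relaxation of the four-index multi-commodity formulation of Arslan et al. [2015].

## 3 Polyhedral study of the natural formulation

### 3.1 Preliminaries

Given $\gamma$, $\delta$ and prices $u\in\mathbb R^T$, put $w_{k,t}=d_t(u_t-c_{k,t})$ and write $z^+=\max\{z,0\}$. The associated *price inequality* is

$$\gamma x+\delta v+fy\ge\sum_t d_tu_t,\qquad\text{where }f_k=\sum_t w_{k,t}^+.\tag{5}$$

We obtain (3) by taking $u$, $\gamma_p$ and $\delta_p$ to be the indicator vectors of $L$, $S_p$ and $V_p$. We obtain (2) from $\gamma_p=-1$ on $[a,b]$ and $\delta_p=1$ on $[a,j]$, with all other parameters zero.

We use the following terms.

- Demand $t$ is *profitable* for $k$ if $w_{k,t}>0$.
- A setup is *free* if it has no profitable demand, that is, if $f_k=0$.
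- A route $(p,i,j,t)$ from $k=(p,i)$ is *active* if $\gamma_k+\delta_{p,j}=c_{k,t}\le u_t$.
- An active route is *neutral* if $c_{k,t}=u_t$.

**Lemma 3.1.** *(i) Inequality (5) is valid for $R^{MC}$. In particular, $Q^I\subseteq R^{MC}\subseteq R^{LSV}$.*

*(ii) A plan is tight for (5) if and only if it uses only active routes and every open setup serves all of its profitable demands.*

*Proof.* Whenever $f_k\ge\sum_tw_{k,t}^+$ for all $k$, any allocation satisfies $f_ky_k\ge\sum_t(u_t-c_{k,t})\alpha_{k,t}$. Lemma 2.1 then gives

$$\gamma x+\delta v+fy\ge\sum_tu_t\sum_k\alpha_{k,t},\tag{6}$$

which proves (i). For (ii), let demand $t$ be served from $k(t)$ at unit cost $\hat c_t$. The slack of (5) equals

$$\sum_t\big[d_t(\hat c_t-c_{k(t),t})+(-w_{k(t),t})^+\big]+\sum_{k\text{ open}}\ \sum_{t:\,k(t)\ne k}w_{k,t}^+ .$$

All terms are nonnegative, and they vanish exactly under the stated conditions. ∎

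### 3.2 Families of facet-defining inequalities

We call (5) *anchored* if

- **(A1)** every demand has a neutral route from a free setup, and
- **(A2)** every free setup is closed in some tight plan.

Condition (A2) excludes only faces contained in a hyperplane $y_k=1$. Let $\mathcal L$ be the space of vectors $(u',\gamma',\delta')$ that satisfy

$$\gamma'_{p,i}+\delta'_{p,j}=u'_t\quad\text{for each neutral route }(p,i,j,t),\tag{7a}$$

$$\delta'_{p,j}=\delta'_{p,j'}\quad\text{whenever }(p,i,j,t)\text{ and }(p,i,j',t)\text{ are active}.\tag{7b}$$

This system has polynomial size and does not involve the demands.

**Theorem 3.1.** *Let $P\ge2$. An anchored price inequality defines a face of $Q^I$ of dimension $3PT-\dim\mathcal L$. It is facet-defining if and only if $\dim\mathcal L=P+2$.*

*Proof.* By (A1), fix for each $t$ a neutral route $r_t$ from a free setup. The *base plan* uses these routes and opens exactly the free setups. It is tight, so the face $F$ is nonempty. Let $E$ be the space of equations $\gamma'x+\delta'v+f'y=\rho'$ that hold on $F$. Since $\dim F=3PT-\dim E$, it suffices to show that $E$ and $\mathcal L$ are isomorphic.

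Take an equation in $E$. Opening a free setup preserves tightness, so (A2) gives $f'_k=0$ for every free $k$. Let $u'_t$ be the unit cost of $r_t$ under $(\gamma',\delta')$. The base plan gives $\rho'=\sum_td_tu'_t$.

Now fix a setup $k=(p,i)$. Open it in the base plan, and move each of its profitable demands $t$ to an active route $(p,i,j_t,t)$. The resulting plan is tight. It remains tight if one more demand moves to a neutral route from $k$, which proves (7a). It also remains tight under any other active choice of $j_t$. This proves (7b) for profitable demands, and for the others (7b) follows from (7a). Comparing with the base plan gives

$$f'_k=\sum_{t:\,w_{k,t}>0}d_t\,(u'_t-\gamma'_k-\delta'_{p,j_t}).\tag{8}$$

Thus the linear map from $E$ to $\mathcal L$ that returns $(u',\gamma',\delta')$ is injective.

Conversely, take $(u',\gamma',\delta')\in\mathcal L$, define $f'$ by (8), and put $\rho'=\sum_td_tu'_t$. In a tight plan, an open setup and its profitable demands together cost $\sum d_tu'_t$, summed over those demands, by (7b) and (8). Every other demand uses a neutral route and costs $d_tu'_t$. The equation therefore holds on $F$, and the map is onto. ∎

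The space $\mathcal L$ always contains $(u,\gamma,\delta)$. It also contains the $(P+1)$-dimensional space of vectors $u'\equiv\theta$, $\delta'_p\equiv b_p$, $\gamma'_p\equiv\theta-b_p$. Call a solution *normalized* if $u'_T=0$ and $\delta'_{p,T}=0$ for all $p$. An anchored inequality then defines a facet exactly when the normalized solutions form a line.

We first apply this to (3), allowing $S_p$ and $V_p$ to overlap. Call (3) *reduced* if, for all $p$, no maximal interval of $V_p$ starts in $S_p$ and no $i\in S_p$ has $\sigma_p(i)=l$. A period violating the first condition can be deleted from $V_p$, and one violating the second from $S_p$. Either deletion merely drops a nonnegative term, so only reduced inequalities matter.

**Theorem 3.2.** *Let $P\ge2$ and $l<T$. Suppose that (3) is reduced and does not define the same face as (1d). Then it is facet-defining if and only if*

*(a) some plant has $1\in S_p$ or $V_p=L$, and*

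*(b) every plant has $V_p=L$, or has $\sigma_p(i)<l$ for some $i\in L\setminus S_p$.*

*Proof.* If (a) fails, demand $l$ is profitable for every setup $(p,1)$. A tight plan then opens only one of them. The face lies strictly inside the proper face defined by (1d), so it is not a facet.

Now let plant $\pi$ satisfy (a). The routes $(\pi,1,1,t)$ for $t\le l$, and $(p,l+1,l+1,t)$ for $t>l$ and any $p$, are neutral and start at free setups. This gives (A1), and it gives (A2) for all setups except $(\pi,1)$. To close $(\pi,1)$, take $q\ne\pi$. If $1\in S_q$, then $q$ can replace $\pi$. Otherwise $(q,1)$ has an active route to every demand and can serve them all. So the inequality is anchored.

Consider a normalized solution of (7). If $i\notin S_p$, $j\notin V_p$ and $i\le j$, the route $(p,i,j,T)$ is neutral. Taking $j=T$ gives $\gamma'_{p,i}=0$, and then $\delta'_{p,j}=0$ for all such $j$. Hence $u'_t=0$ for $t>l$. The routes $(\pi,1,1,t)$ show that $u'_t$ has a common value $\theta$ on $L$. If $j\in V_p$ and $i$ starts its interval, then $(p,i,j,j)$ is neutral, so $\delta'_{p,j}=\theta$. This determines plant $p$ when $V_p=L$.

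Otherwise let $j^*=\max(L\setminus V_p)$. Since (3) is reduced, $S_p\subseteq[1,j^*]$. If (b) holds for $p$, some $i\le j^*$ lies outside $S_p$, so $\delta'_{p,j^*}=0$. The neutral routes $(p,i,j^*,l)$ give $\gamma'_{p,i}=\theta$ for $i\in S_p$. The neutral routes $(p,j,j,j)$ then give $\delta'_{p,j}=0$ for $j\in S_p\setminus V_p$. Under (b), the solution is therefore $\theta(u,\gamma,\delta)$, and (3) defines a facet.

If (b) fails for $p$, then $S_p=[1,j^*]$ and $V_p=[j^*+1,l]$. Set $\gamma'_p=1$ and $\delta'_p=-1$ on $S_p$, and set all other entries to zero. This is a second, independent normalized solution, so (3) does not define a facet. ∎

For disjoint $S_p$ and $V_p$, Theorem 3.2 is Theorem 4.5 of Arslan et al. [2015].

**Example 3.1.** Let $P=2$, $T=4$ and $l=3$. The sets $S_1=\{2,3\}$, $V_1=\{1,2\}$, $S_2=\emptyset$ and $V_2=L$ give the facet

$$v_{1,1}+v_{1,2}+d_3y_{1,1}+x_{1,2}+x_{1,3}+v_{2,1}+v_{2,2}+v_{2,3}\ge d_{1,3},$$

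which is not an $(l,S,V)$ inequality.

Many more facets appear when $u$ takes more than two values. A *chain of length $n$* is a sequence $z_0=0,\ z_1=1,\ z_2,\dots,z_{n+1}$ such that

$$z_{r+1}=z_r+z_{b(r)}-z_{a(r)},\qquad0\le a(r)<b(r)\le r,\qquad r=1,\dots,n.$$

In words, each new increment is a sum of consecutive earlier increments. The next result is proven in Section 6.1.

**Theorem 3.3.** *Let $P\ge2$, $n\ge1$ and $T\ge4n+2$. For every chain of length $n$, there is a facet-defining anchored price inequality in which the coefficients of $v_{2,1},\dots,v_{2,T}$ are nonincreasing and take exactly the values $z_{n+1},\dots,z_0$.*

**Corollary 3.1.** *Let $P\ge2$.*

*(i) For $T\ge6$, anchored price inequalities define at least $\lfloor(T-2)/4\rfloor!$ distinct facets.*

*(ii) For any positive integers $N_1,\dots,N_m$, there is $T_0=O(\sum_i\log(N_i+1))$ with the following property. For every $T\ge T_0$, some facet-defining anchored price inequality has $1,N_1,\dots,N_m$ among the differences of consecutive shipment coefficients of plant 2.*

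*Proof.* Adding equalities of $Q^I$ shifts all shipment coefficients of a plant equally. A facet thus determines their differences up to a positive factor, and distinct chains give distinct facets. Taking $a(r)=0$ and any $b(r)\in\{1,\dots,r\}$ yields $n!$ chains, which proves (i).

For (ii), the increment $1$ can always be appended. After an increment $N$, we may append $N,2N$, and then $1,2N+1$ if desired. Following binary expansions produces each $N_i$ in $O(\log(N_i+1))$ steps. ∎

There are only $2^{O(PT)}$ inequalities (1)–(3). For fixed $P\ge2$, they therefore give a vanishing fraction of the facets as $T$ grows. Large coefficients occur even with one plant, as we prove in Section 6.2.

**Theorem 3.4.** *Let $P=1$, $n\ge1$ and $T\ge4n+9$. Some facet of $Q^I$, written so that $x_{1,T}$ has coefficient zero, has $\theta,2\theta,\dots,2^n\theta$ among its production coefficients, where $\theta\ne0$.*

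## 4 Complete convex hull descriptions

### 4.1 Preliminaries

To prove that a point of $R$ lies in $Q^I$, it suffices to check $\gamma x+\delta v+fy\ge\rho$ for all costs with $f\ge0$, where $\rho$ is the least cost of a plan. Indeed, setups with negative cost are open in every optimal plan, and their contribution is bounded using $y\le1$.

**Lemma 4.1.** *Let $T\ge3$ and $f\ge0$. Relabel the last three demands $1,2,3$, and let $\rho$ be the least cost of serving them. There are $u\in\mathbb R^3$ and $\mu\ge0$ such that $\sum_td_tu_t-\mu=\rho$ and*

$$f_k\ge\sum_{t\in D}w_{k,t}-\mu\,\mathbb 1[\,|D|\ge2\,]\quad\text{for every }k\text{ and every }D\subseteq\{1,2,3\}\text{ that }k\text{ can serve},\tag{9}$$

$$u_1-u_2\ge\mu/d_1,\qquad u_2-u_3\ge\mu/d_2.\tag{10}$$

*Moreover, $\mu>0$ only if two distinct setups with positive fixed cost can serve demand 1.*

*Proof.* Let $g(D)$ be the least cost of serving $D$. Since $f\ge0$, the function $g$ is subadditive on disjoint sets. Hence the intervals

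$$I_t=\big[\rho-g(\{1,2,3\}\setminus\{t\}),\ g(\{t\})\big]$$

are nonempty, and their upper ends sum to at least $\rho$. Choose $d_tu_t\in I_t$ so that $\mu=\sum_td_tu_t-\rho$ is nonnegative and as small as possible. Then $\sum_{t\in D}d_tu_t-\mu\mathbb 1[|D|\ge2]\le g(D)$ for all $D$. This implies (9), because $g(D)\le f_k+\sum_{t\in D}d_tc_{k,t}$.

Suppose first that $\mu=0$. Then (9) says that $f_k\ge\sum_td_t(u_t-c_{k,t})^+$ for all $k$. Among all $u$ with this property and $\sum_td_tu_t=\rho$, take one minimizing $\sum_td_tu_t^2$. If $u_t<u_{t+1}$, replace both by their $d$-weighted mean. For a setup that can serve both demands, $u_t-c_{k,t}$ and $u_{t+1}-c_{k,t+1}$ move toward each other without crossing, since $c_{k,t}\ge c_{k,t+1}$. Their weighted sum is unchanged, so convexity preserves (9). For the other setups no term increases. The sum of squares decreases, a contradiction. Thus (10) holds.

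Suppose next that $\mu>0$. Each $d_tu_t$ is then the lower end of $I_t$, so for $s\ne t$,

$$g(\{s,t\})=d_su_s+d_tu_t-\mu<g(\{s\})+g(\{t\}).$$

The pair $\{s,t\}$ is therefore optimally served by a single setup $k$, and (9) is tight for $k$ and $D=\{s,t\}$. Comparing with the singletons gives $w_{k,s},w_{k,t}\ge\mu$ and $f_k>0$. If the pair contains demand 1, comparing with $D=\{1,2,3\}$ gives $w_{k,r}\le0$ for the third demand $r$.

Let $k$ and $k'$ be the setups for $\{1,3\}$ and $\{1,2\}$. Then

$$u_1-\mu/d_1\ge c_{k,1}\ge c_{k,2}\ge u_2,\qquad u_2-\mu/d_2\ge c_{k',2}\ge c_{k',3}\ge u_3,$$

which is (10). Finally, $k\ne k'$ because $w_{k,3}>0\ge w_{k',3}$. ∎

For $T=3$ and an allocation $\alpha$, fix $k$ and put $a_t=\alpha_{k,t}/d_t$, with $a_t=0$ if $k$ cannot serve $t$. Define

$$m_k=\max\Big\{0,\ a_1+a_2-y_k,\ a_1+a_3-y_k,\ a_2+a_3-y_k,\ \tfrac12(a_1+a_2+a_3-y_k)\Big\}.$$

**Lemma 4.2.** *If (9) holds, then $f_ky_k\ge\sum_t(u_t-c_{k,t})\alpha_{k,t}-\mu m_k$.*

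*Proof.* Rename the demands so that $y_k\ge a_1\ge a_2\ge a_3$. Then $m:=m_k\le a_2$. Put $\tau=\min\{a_3,m\}$. Give the sets $\{1,2,3\},\{1,2\},\{1\},\{2\},\{3\}$ the nonnegative weights

$$\tau,\quad m-\tau,\quad a_1-m,\quad a_2-m,\quad a_3-\tau .$$

The sets containing $t$ have total weight $a_t$, so $k$ can serve every set of positive weight. The sets of size at least two have total weight $m$. The sum of all weights is $\max\{a_1+a_2-m,\ a_1+a_2+a_3-2m\}\le y_k$. Sum (9) with these weights and use $f_k\ge0$. ∎

### 4.2 Three periods and any number of plants

Let $T=3$ and $e_t=1/d_t$. We consider one plant and drop its index. Write $A=\alpha_{1,1}$, $C=\alpha_{1,1}+\alpha_{1,2}$ and $B=\alpha_{2,2}$. The allocations of this plant correspond to the solutions of

$$\begin{aligned}
&0\le A\le\min\{d_1y_1,v_1\},\qquad C+B\le v_1+v_2,\\
&\max\{A,\,x_1-d_3y_1\}\le C\le\min\{x_1,\,A+d_2y_1\},\\
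&\max\{0,\,x_2-d_3y_2\}\le B\le\min\{x_2,\,d_2y_2,\,v_2\}.
\end{aligned}\tag{11}$$

Put $J_1=e_1A+e_2C-m_1$ and $J_2=e_2B-m_2$. Expanding $m_1$ and $m_2$ shows that $J_1=\min(\eta+sC)$ and $J_2=\min(\eta+sB)$, where the minima range over the following pairs.

| Function | $\eta$ | $s$ |
|---|---|---|
| $J_1$ | $e_1A$ | $e_2$ |
| $J_1$ | $y_1+e_2A$ | $0$ |
| $J_1$ | $y_1-e_3x_1$ | $e_2+e_3$ |
| $J_1$ | $y_1+(e_1+e_2)A-e_3x_1$ | $e_3$ |
| $J_1$ | $\frac12\big(y_1+(e_1+e_2)A-e_3x_1\big)$ | $\frac12(e_2+e_3)$ |
| $J_2$ | $0$ | $e_2$ |
| $J_2$ | $y_2-e_3x_2$ | $e_3$ |

Associate with $J_1$ the lower bound $x_1-d_3y_1$ and the upper bounds $x_1$ and $A+d_2y_1$. Associate with $J_2$ the lower bounds $0$ and $x_2-d_3y_2$ and the upper bounds $x_2$, $d_2y_2$ and $v_2$. For a number $\nu$ and $i\in\{1,2\}$, let $\mathcal H_i(\nu)$ consist of the linear forms

$$\eta+(s-\nu)\,\mathrm{up}\ \ (s\ge\nu),\qquad\eta+(s-\nu)\,\mathrm{lo}\ \ (s\le\nu),\qquad\frac{(s'-\nu)\eta+(\nu-s)\eta'}{s'-s}\ \ (s<\nu<s').\tag{12}$$

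Here $(\eta,s)$ and $(\eta',s')$ range over the pairs of $J_i$, and up and lo range over its upper and lower bounds. Let $\mathcal H$ consist of the forms

$$\nu(v_1+v_2)+h_1+h_2,\qquad\nu\in\{0,\ e_2,\ e_3,\ \tfrac12(e_2+e_3),\ e_2+e_3\},\quad h_i\in\mathcal H_i(\nu),$$

with $A$ replaced by $d_1y_1$ or by $v_1$. The size of $\mathcal H$ is bounded by an absolute constant. A *triangle inequality* selects a form $h^p\in\mathcal H$ for each plant and reads

$$\sum_ph^p(x_p,v_p,y_p)\ge e_2\,d_{1,2}.\tag{13}$$

The next lemma shows that one allocation is best for three objectives at once.

**Lemma 4.3.** *Consider a point of $R$ that satisfies (2). For each plant, some solution of (11) simultaneously maximizes $A$, $C+B$ and $J_1+J_2$. The three maxima are*

$$\bar A=\min\{d_1y_1,v_1\},$$

$$\bar Z=\min\big\{v_1+v_2,\ \min\{x_1,\bar A+d_2y_1\}+\min\{x_2,d_2y_2,v_2\}\big\},$$

$$\bar H=\min_{h\in\mathcal H}h(x,v,y).$$

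*Proof.* Let $\Pi$ be the polygon in $(C,B)$ obtained from (11) by setting $A=\bar A$ and dropping $C\ge A$. By (1c) and the four inequalities (2) of this plant, $\Pi$ contains $(x_1-d_3y_1,\ (x_2-d_3y_2)^+)$.

Every solution of (11) has $A\le\bar A$ and $(C,B)\in\Pi$. The functions $J_1$ and $J_2$, as given by the table, are nondecreasing in $A$, $C$ and $B$. Maximize $J_1+J_2$ over $\Pi$ with $A=\bar A$, and then increase $C$ and $B$ until neither can grow. The resulting point is still a maximizer and has $C+B=\bar Z$. It also has

$$C=\min\{x_1,\ \bar A+d_2y_1,\ v_1+v_2-B\}\ge\bar A,$$

because $x_1\ge v_1\ge\bar A$ and $B\le v_2$. So it solves (11) and maximizes all three objectives.

By linear programming duality, the third maximum equals

$$\min_{\nu\ge0}\Big[\nu(v_1+v_2)+\max_C(J_1-\nu C)+\max_B(J_2-\nu B)\Big],$$

where $C$ and $B$ lie between their associated bounds. The bracket is convex and piecewise linear in $\nu$, with breakpoints among the slopes $s$. The minimum is thus attained at one of the five listed values.

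Each form in (12) bounds the corresponding inner maximum from above, and one of them attains it. To see this, look at the pieces that are tight at a maximizer. If all have slope above $\nu$, the maximizer is at an upper bound. If all have slope below $\nu$, it is at a lower bound. Otherwise one has slope $\nu$, or two have slopes on opposite sides of $\nu$.

Finally, every form is nondecreasing in $A$. Substituting $\bar A$ therefore amounts to taking the smaller of the two substitutions. ∎

**Theorem 4.1.** *For $T=3$ and every $P\ge1$, $Q^I$ is the set of points of $R^{LSV}$ that satisfy the triangle inequalities (13). Only the $(l,S,V)$ inequalities with $l\le2$ are needed, and separation over $Q^I$ takes $O(P)$ arithmetic operations.*

*Proof.* Consider a plan and its exact allocation. Then $m_k=1$ if $k$ serves at least two demands, and $m_k=0$ otherwise. At most one setup serves two or more demands. Lemma 4.3 gives

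$$\sum_ph^p\ \ge\ \sum_p(J_1+J_2)\ =\ 1+e_2d_{1,2}-\sum_km_k\ \ge\ e_2d_{1,2},$$

so (13) is valid.

Conversely, take a point that satisfies the stated inequalities. The $(l,S,V)$ inequalities with $l=1$, those with $l=2$, and (13) give, respectively,

$$\sum_p\bar A_p\ge d_1,\qquad\sum_p\bar Z_p\ge d_{1,2},\qquad\sum_p\bar H_p\ge e_2d_{1,2}.\tag{14}$$

For the second of these, every linear form in the minimum defining $\bar Z$ is a plant term of an $(l,S,V)$ inequality, except $v_1+d_2y_1+v_2$, which is at least $v_1+v_2$.

Fix costs with $f\ge0$ and take $u$ and $\mu$ from Lemma 4.1. By (10), both $\kappa_1=u_1-u_2-\mu e_1$ and $\kappa_2=u_2-u_3-\mu e_2$ are nonnegative. Use the allocation of Lemma 4.3 at each plant. Its total is $d_{1,3}$, although it need not be exact. Lemmas 2.1 and 4.2 and (14) give

$$\begin{aligned}
\gamma x+\delta v+fy&\ge\sum_tu_t\sum_k\alpha_{k,t}-\mu\sum_km_k\\
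&=u_3d_{1,3}+\kappa_1\sum_p\bar A_p+\kappa_2\sum_p\bar Z_p+\mu\sum_p\bar H_p\\
&\ge u_3d_{1,3}+\kappa_1d_1+\kappa_2d_{1,2}+\mu e_2d_{1,2}\\
&=\sum_td_tu_t-\mu=\rho .
\end{aligned}$$

The point therefore lies in $Q^I$.

To separate, check the $O(P)$ constraints (1) and (2), and then check (14) by choosing a minimizing form for each plant. ∎

**Example 4.1.** Let $P\ge2$. Taking $\nu=e_2+e_3$ at plant 1 and $\nu=0$ elsewhere, one triangle inequality is

$$(e_2+e_3)(v_{1,1}+v_{1,2}-x_{1,2})-e_3x_{1,1}+y_{1,1}+(1+e_2d_3)y_{1,2}+e_2\sum_{p\ge2}(d_{1,2}\,y_{p,1}+x_{p,2})\ge e_2d_1+1 .$$

Set $y_{1,1}=y_{1,2}=y_{2,1}=\frac12$ and close all other setups. Let these three setups serve half of each demand in $\{1,3\}$, $\{2,3\}$ and $\{1,2\}$, respectively, shipping each amount when it is due. This point lies in $R^{MC}$. The left-hand side equals $e_2d_1+\frac12$, so the point is not in $Q^I$.

### 4.3 When the $(l,S,V)$ inequalities suffice

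The following lemma is proven in Section 6.3.

**Lemma 4.4.** *If $P=1$ and $T=4$, then $R^{LSV}=R^{MC}$.*

**Theorem 4.2.** *For any positive demands, the following are equivalent:*

*(i) $Q^I=R^{LSV}$;*

*(ii) $Q^I=R^{MC}$;*

*(iii) $T\le2$, or $P=1$ and $T\le4$.*

*Proof.* Lemma 3.1 shows that (i) implies (ii).

We next show that (iii) implies (i). Fix a point of $R^{LSV}$ and costs with $f\ge0$.

*Case $T=1$.* The vector $x$ is an exact allocation, and (6) applies with $u_1=\rho/d_1$.

*Case $T=2$.* With $g$ as in Lemma 4.1, put $d_1u_1=g(\{1\})$ and $d_2u_2=\rho-g(\{1\})\le g(\{2\})$. Then $f_k\ge\sum_tw_{k,t}^+$ for all $k$. The averaging step of that lemma lets us assume $u_1\ge u_2$. Allocate $\min\{d_1y_{p,1},v_{p,1}\}$ from each setup $(p,1)$ to demand 1, and all remaining production to demand 2. This is an allocation by (1) and (2). Demand 1 receives at least $d_1$, by (3) with $l=1$. So (6) bounds the cost below by $d_1u_1+d_2u_2=\rho$.

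*Case $P=1$, $T=3$.* Only one setup can serve demand 1, so Lemma 4.1 gives $\mu=0$. The proof of Theorem 4.1 then does not use (13).

*Case $P=1$, $T=4$.* Drop the plant index. Since $y_1=1$, we may assume $f_1=0$. Apply Lemma 4.1 to periods 2, 3 and 4. At most one setup of positive cost can serve period 2, so $\mu=0$. Adding the price $u_1=c_{1,1}$ gives $\sum_td_tu_t=\rho$ and $f_k\ge\sum_tw_{k,t}^+$ for all $k$. Now apply (6) to the exact allocation given by Lemma 4.4.

It remains to find a point of $R^{MC}\setminus Q^I$ when (iii) fails. Example 4.1 covers $P\ge2$ and $T=3$. For $P=1$ and $T=5$, take $y=(1,\frac12,\frac12,\frac12,0)$ and the following flows.

- Setup 1 serves demand 1 and half of demand 2, shipping at once.
- Setup 2 serves half of each of demands 2, 3 and 4, shipping at once.
- Setup 3 serves half of each of demands 3 and 5, shipping when due.
- Setup 4 serves half of each of demands 4 and 5, shipping when due.

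This point lies in $R^{MC}$ and is tight for the valid inequalities

$$x_1+d_2y_2\ge d_{1,2},\qquad x_4\le d_{4,5}\,y_4,\qquad x_3+x_4\le v_3+v_4+d_5(y_3+y_4).$$

Suppose it is a convex combination of plans. Each of these plans is tight for all three inequalities. By the first, setup 1 serves no demand after period 2. By the second, setup 4 serves demand 4 whenever it is open. By the third and Lemma 3.1, each of setups 3 and 4 serves demand 5 whenever it is open.

Thus $y_3+y_4\le1$ in each plan, and equality holds because the average is 1. Setup 2 therefore never serves demand 5, so $x_2\le d_{2,4}\,y_2$ in each plan. This too holds with equality on average, so setup 2 serves demand 4 whenever it is open. If $y_2=1$, it follows that $y_4=0$ and $y_3=1$. If $y_2=0$, only setup 3 can serve demand 3. Hence $y_3=1$ in every plan, a contradiction.

Finally, either example extends from its horizon $T_0$ to any $T>T_0$. Open setup $(1,T_0+1)$ and let it produce and ship all later demand. In any decomposition into plans, production after $T_0$ must equal its maximum $d_{T_0+1,T}$ in each plan. Truncating these plans would then decompose the original example. ∎

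By Lemma 3.1, even adding all price inequalities to $R^{LSV}$ does not enlarge the range in (iii).

## 5 Conclusion

We placed the $(l,S,V)$ facets of LSS in a much larger class with an exact facet criterion for $P\ge2$. We also determined all sizes $(P,T)$ for which the inequalities of Arslan et al. [2015] give the convex hull, and described the three-period hull for any number of plants. That description is not minimal, as we do not determine which triangle inequalities define facets. Explicit descriptions for $P\ge2$, $T\ge4$ and for $P=1$, $T\ge5$ remain open. Theorems 3.3 and 3.4 show that a description for all horizons must allow exponentially large coefficient ratios.

## 6 Appendix

### 6.1 Proof of Theorem 3.3

Divide the first $4n$ periods into blocks of four, labeled $r=n,n-1,\dots,1$ in time order. For block $r$, write $a=a(r)$, $b=b(r)$ and $\lambda=z_r-z_a>0$. On its four periods, set

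$$u=(z_{r+1},z_{r+1},z_r,z_r),\qquad\gamma_1=(z_a,z_b,z_a,0),\qquad\delta_1=(\lambda,\lambda,\lambda,0).$$

After the blocks, set $\gamma_1=\delta_1=0$, $u_{4n+1}=1$, and $u_t=0$ for $t>4n+1$. For $p\ge2$, set $\gamma_p=0$ and $\delta_p=u$.

Since $u$ is nonincreasing, all setups of plants $p\ge2$ are free, and their routes $(p,i,j,t)$ with $u_j=u_t$ are neutral. This gives (A1). Serving everything from $(2,1)$ gives a tight plan that closes every other setup. Demand 1 is profitable for $(1,1)$. Serving the profitable demands of $(1,1)$ from that setup, and the rest from $(2,2)$, gives a tight plan that closes $(2,1)$. So (A2) holds.

Take a normalized solution of (7). For $p\ge2$, the neutral routes give $\gamma'_p=0$ and $\delta'_p=u'$. They also give $u'_j=u'_t$ whenever $u_j=u_t$. Let $z'_r$ be the value of $u'$ on the periods where $u=z_r$, so that $z'_0=0$.

If period $i$ ends a block or follows all blocks, the routes $(1,i,T,T)$ and $(1,i,i,T)$ are neutral. Hence $\gamma'_{1,i}=\delta'_{1,i}=0$.

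Now let block $r$ start in period $s$. The routes $(1,s,j,s+2)$ are neutral for $j=s,s+1,s+2$, so $\delta'_1$ has a common value $\lambda'$ on these periods. Each of $z_0,\dots,z_r$ equals $u_t$ for some $t\ge s+3$. Neutral routes that ship in period $s+3$ therefore give

$$\gamma'_{1,s}=\gamma'_{1,s+2}=z'_a,\qquad\gamma'_{1,s+1}=z'_b .$$

The neutral routes $(1,s,s,s+2)$ and $(1,s+1,s+1,s+1)$ give $\lambda'=z'_r-z'_a$ and $z'_{r+1}=z'_b+\lambda'$.

Thus $z'$ satisfies the same recursion as $z$, and $z'_r=z'_1z_r$ for all $r$. The solution equals $z'_1(u,\gamma,\delta)$, and Theorem 3.1 applies. ∎

### 6.2 Proof of Theorem 3.4

Drop the plant index. Divide the first $4n+8$ periods into blocks $r=n+1,n,\dots,0$ in time order. Let $[r,i]$ denote the $i$th period of block $r$, and also its setup. On block $r$, set

$$u=2^r(2,2,2,1),\qquad\gamma=2^r(1,0,1,0),\qquad\delta=2^r(0,1,1,1).$$

Set all later entries to zero, and let $F$ be the face defined by (5). The setups behave as follows, where block $r-1$ is relevant only for $r\ge1$.

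- The profitable demands of $[r,1]$ are the first three of block $r$. It has neutral routes to $[r,4]$ and to the first three demands of block $r-1$.
- Setups $[r,2]$ and $[r,4]$ have active routes to all demands they can serve. Those to demands $[r,4]$ and $T$ are neutral.
- Setup $[r,3]$ is free, with neutral routes to demands $[r,3]$ and $[r-1,1]$.
- Setup $T$ is free, with a neutral route to demand $T$.

In each plan below, every block $q>r$ is served by $[q,1]$, all routes are active, and exactly the used and the free setups are open.

- In $X_r$, setup $[r,1]$ serves block $r$ and $[r,4]$ serves all later demands.
- In $Y_r$, for $r\le n$, setup $[r+1,1]$ serves the first three demands of block $r$ and $[r,4]$ serves all later demands.
- In $Z_r$, for $r\le n$, setup $[r+1,1]$ serves demand $[r,1]$ and $[r,2]$ serves all later demands.

These plans lie in $F$ by Lemma 3.1.

Let $\gamma'x+\delta'v+f'y=\rho'$ hold on $F$. Using the equalities of $Q^I$, assume $\gamma'_T=\delta'_T=0$. In $X_r$, demand $T$ may be served by setup $T$, or by $[r,4]$ through any later period $j$ with $\delta_j=0$. It follows that $\gamma'_{[r,4]}=0$ for all $r$, and that $\delta'_{[r,1]}=0$ for $r\le n$.

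For $1\le r\le n$, each change in the following table preserves tightness and leaves $y$ fixed.

| Plan | Change | Consequence |
|---|---|---|
| $Z_r$ | ship demand $[r,4]$ in period $[r,3]$ or $[r,4]$ | $\delta'_{[r,3]}=\delta'_{[r,4]}$ |
| $X_r$ | move demand $[r,4]$ to setup $[r,4]$ | $\gamma'_{[r,1]}=\delta'_{[r,4]}$ |
| $Y_{r-1}$ | move demand $[r-1,1]$ to setup $[r,3]$ | $\gamma'_{[r,1]}=\gamma'_{[r,3]}$ |
| $Y_r$ | move demand $[r,3]$ to setup $[r,3]$ | $\gamma'_{[r+1,1]}=\gamma'_{[r,3]}+\delta'_{[r,3]}$ |

Hence $\gamma'_{[r+1,1]}=2\gamma'_{[r,1]}$ for $1\le r\le n$, for every facet containing $F$. Up to equalities, our price inequality is a nonnegative combination of the inequalities of these facets. Since $\gamma_{[1,1]}-\gamma_T\ne0$, one of them has $\theta=\gamma'_{[1,1]}\ne0$. ∎

### 6.3 Proof of Lemma 4.4

Take a point of $R^{LSV}$ and drop the plant index. By (1d), $y_1=1$. Define $\bar A=\min\{d_2y_2,v_2\}$ and

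$$\underline C=(x_2-d_4y_2)^+,\quad\bar C=\min\{x_2,\bar A+d_3y_2\},\quad\underline B=(x_3-d_4y_3)^+,\quad\bar B=\min\{x_3,d_3y_3,v_3\}.$$

Inequalities (1c) and (2) give $\underline C\le\bar C$, $\underline B\le\bar B$ and $\underline C+\underline B\le v_2+v_3$. The $(l,S,V)$ inequalities with $1\in S$ and $l\in\{2,3\}$ give

$$d_{1,3}-x_1\le\min\{\bar C+\bar B,\ v_2+v_3,\ \bar A+d_3\}.$$

We claim that $\underline C+\underline B\le\bar A+d_3$. Since $\underline C\le\bar A+d_3y_2$ and $\underline B\le d_3y_3$, the claim holds if $y_2+y_3\le1$ or if either summand is zero. Otherwise,

$$\underline C+\underline B\le x_2+x_3-d_4\le d_{1,3}-x_1\le\bar A+d_3 .$$

We can therefore choose $C\in[\underline C,\bar C]$ and $B\in[\underline B,\bar B]$ with

$$d_{1,3}-x_1\le C+B\le\min\{v_2+v_3,\ \bar A+d_3\}.$$

Put $A=\min\{\bar A,C\}$ and

$$(\alpha_{2,2},\alpha_{2,3},\alpha_{2,4})=(A,\,C-A,\,x_2-C),\qquad(\alpha_{3,3},\alpha_{3,4})=(B,\,x_3-B),\qquad\alpha_{4,4}=x_4 .$$

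These values satisfy all conditions in (4) that do not involve setup 1. They supply at most $d_t$ to each demand $t$:

- Demand 2 receives $A\le d_2$.
- Demand 3 receives $\max\{B,\ C+B-\bar A\}\le d_3$.
- Demand 4 receives $d_{1,4}-x_1-C-B\le d_4$.

Assign the remainder of each demand to setup 1. These remainders sum to $x_1$ and satisfy $\alpha_{1,t}\le d_ty_1$. The interval conditions with $a=1$ are then (1b). So the allocation is exact, and the point lies in $R^{MC}$. The reverse inclusion is Lemma 3.1(i). ∎
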